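# Binary Search for Regular Languages – Nearly Optimally and in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the number guessing game, a wrong guess reveals a single bit: it was too high or too low. Automata learning usually relies on much richer feedback, namely membership queries and counterexamples. Can an automaton be guessed like a number?

We order the languages over an alphabet of $k\ge2$ letters lexicographically, reading words in shortlex order. The learner guesses DFAs, and the teacher answers only 'correct', 'too high', or 'too low'. We construct a deterministic polynomial-time learner that finds every regular language with $n\ge2$ states within $(k-1)\,n\log_2 n+O(n\log(k\log n))$ guesses. It does not know $n$, and no guess has more than $n$ states. The leading term is optimal, even among learners with unlimited running time. Moreover, the same learner is optimal up to the same additive term for every in-degree sequence of the minimal automaton.

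If the answers 'too high' and 'too low' are swapped independently with a known, fixed rational probability below $1/2$, then a second learner, whose guesses may be larger, attains the optimal leading term in expectation. Both learners rest on a probability measure on languages that gives nearly optimal mass to regular languages and whose approximate quantiles are computable as DFAs in polynomial time.

## 1 Introduction

In Angluin's learning game [1], a learner reconstructs a regular language by asking whether words belong to it and by submitting hypotheses, which the teacher refutes with counterexamples. The algorithm of Rivest and Schapire [17] and $L^\#$ [19] need $O(kn^2+n\log m)$ queries for $n$ states, $k$ letters, and counterexamples of length at most $m$. A description of the hidden automaton, in contrast, takes only about $(k-1)n\log n$ bits.

Wißmann [20] places this game and the guessing of natural numbers in a common framework. He verifies that binary search finds a number with logarithmically many one-bit answers. He also verifies that automata cannot be learned with polynomially many queries if wrong hypotheses are answered by a plain 'no'. Seeing these two results side by side suggests a question:

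> *Suppose the teacher withholds all counterexamples, answers no membership queries, and only says whether a hypothesis is too high or too low. Can an efficient learner make full use of that one bit?*

With unlimited time and known $n$, one can sort all $n$-state languages and run binary search. That list has more than $n^{(k-1)n}$ entries. We show that polynomial time is enough to match this search up to lower-order terms. Our contributions, for the lexicographic order of languages and $k,n\ge2$, are as follows.

1. We construct a probability measure on languages under which every regular language $L$ has mass at least $2^{-\mathrm{Ent}(L)-O(n\log(k\log n))}$, and whose approximate quantiles are computable in polynomial time (Theorem 2.5). Here $\mathrm{Ent}(L)\le((k-1)n+1)\log n$ is an entropy of the in-degrees of the minimal DFA.
2. We use this measure to determine the complexity of the game.
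   - (a) A polynomial-time learner finds every $L$ within $\mathrm{Ent}(L)+O(n\log(k\log n))$ guesses, each with at most $n$ states. It needs no prior information about $L$ (Theorem 5.1).
   - (b) For every in-degree sequence, an adversarial teacher forces every learner to make $\mathrm{Ent}(L)-O(n\log k)$ guesses for some language $L$ with that sequence (Theorem 5.2).
   - (c) If answers are swapped with a known, fixed rational probability $q<1/2$, both bounds hold in expectation after division by the capacity of the binary symmetric channel. Here the guesses may have more than $n$ states (Theorem 6.1).

The closest earlier result is by Birkendorf, Böker, and Simon [5]. Their efficient learner uses fewer than $kn^2$ queries, each answered by the entire least counterexample. Simulating it in our game gives $O(kn^3\log k)$ guesses (Section 7).

## 2 Key Ideas & Language Guessing

**Notation 2.1.** Logarithms are binary. Fix an ordered alphabet $A$ with $k\ge2$ letters. Words are ordered by length first and then lexicographically, so $u<v$ implies $xuy<xvy$. The successor of $w$ is $w^+$.

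A language is a map $L\colon A^*\to\{0,1\}$, and we identify a DFA with its language. The *residual* $L_x$ is given by $L_x(y)=L(xy)$. The *states* of a regular language are those of its minimal complete DFA, and $\mathrm{Reg}_s$ is the set of languages with at most $s$ states. We write $K<L$ if $K(w)=0$ and $L(w)=1$ for the least word $w$ on which they differ.

For $n\ge2$ we abbreviate
$$N=kn+1,\qquad \Delta=n\log(k\log n).$$
Constants in $O(\cdot)$ are absolute unless stated otherwise, and polynomial time includes polynomial dependence on $k$.

**Definition 2.2.** In the *language guessing game*, the learner guesses a DFA $H$ in each round. The answer 'correct' ends the game. The answer 'too high' is consistent with the languages $L<H$, and 'too low' with the languages $L>H$.

Following [20], $L$ is *still possible* after $t$ rounds if the game has not ended and all $t$ answers are consistent with $L$. Otherwise the learner *finds $L$ within $t$ rounds*. Learners are deterministic. Bounds on time and guess size in terms of $L$ refer to the rounds that begin with $L$ still possible.

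In the terminology of [20], this is the game type $F(R,X)=\mathrm{DFA}\times R\times X^{\{\text{too high},\,\text{too low}\}}$.

**Example 2.3.** Let $a<b$ and $L=A^*a$. On $\varepsilon,a,b,\dots$ its values are $0,1,0,\dots$. The empty language is too low. The language of words of odd length begins with $0,1,1$ and is too high. The learner is not told which word was responsible.

**Definition 2.4.** Let $L$ have $n$ states. Its *in-degree sequence* $c_1,\dots,c_n$ counts the transitions into each state, with one added for the initial state, which is listed first. Thus $c_i\ge1$ and $\sum_i c_i=N$. The *entropy* of the sequence, and of $L$, is
$$\mathrm{Ent}(L)=\sum_{i=1}^n(c_i-1)\log\frac N{c_i}.$$

The function $c\mapsto(c-1)\log(N/c)$ is concave, so
$$\mathrm{Ent}(L)\le((k-1)n+1)\log n. \tag{1}$$
The entropy can be much smaller. It is $O(n)$ for a singleton $\{w\}$, which is the hard case for a teacher who only says 'no' [2, 20].

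Reading languages as binary expansions of real numbers does not give a fast search, because two $n$-state languages can agree on exponentially many initial words. We therefore rescale the line. A probability measure $\mu$ on languages assigns to each language the interval
$$I(K)=[\rho(K),\rho^+(K)],\qquad \rho(K)=\mu\{K'\mid K'<K\},\quad \rho^+(K)=\mu\{K'\mid K'\le K\}.$$
Its length is $\mu(K):=\mu(\{K\})$. A *$\delta$-quantile* for $p\in[0,1]$ is a DFA $G$ such that $I(G)$ meets $[p-\delta,p+\delta]$. For such a $G$ and every $L$,
$$L<G\ \Rightarrow\ I(L)\subseteq[0,p+\delta],\qquad L>G\ \Rightarrow\ I(L)\subseteq[p-\delta,1]. \tag{2}$$
So guessing $G$ amounts to guessing the number $p$.

**Theorem 2.5.** *There is a probability measure $\mu$ on the languages over $A$ such that:*

1. *Every regular $L$ with $n\ge2$ states satisfies $\log(1/\mu(L))\le \mathrm{Ent}(L)+O(\Delta)$.*
2. *Given a rational $p\in[0,1]$ and an integer $T\ge1$, a $2^{-T}$-quantile for $p$ is computable in time polynomial in $k$, $T$, and the bit length of $p$.*

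The measure generates a language word by word. Most values are dictated by the states seen so far, and deviating from them creates new states. Real choices arise where two known residuals part ways, and there we toss a coin of unknown bias.

The difficulty lies in the new states. Naming the word at which one appears may take $\Theta(\log n)$ bits. In addition, we have usually paid for treating it as a copy of an old state. Both costs would spoil the leading term. We avoid the first by reusing the coin of an existing choice. The second is recovered, up to $O(\Delta)$ in total, from the information it gave us about the successors of the new state (Theorem 3.8).

## 3 Bases, Forks, and Surprises

We view languages as paths in the infinite binary tree. The *node* $K|y$ is the bit string $(K(y'))_{y'<y}$, and $K$ *passes through* this node. The children of a node $\nu$ are $\nu0$ and $\nu1$.

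We use two standard facts. The least word reaching a state of a DFA, and the least word separating two states, can be found by breadth-first search. In a DFA with $s$ states, such a separating word has length less than $s$.

### 3.1 What an Initial Segment Reveals

Fix an arbitrary language $L$.

**Definition 3.1.** The *basis* and the *frontier* at a word $w$ are
$$S_w=\{x\mid \forall v<x\ \exists y\colon\ xy<w\text{ and }L(xy)\ne L(vy)\},\qquad \mathrm{Fr}_w=S_wA\setminus S_w .$$

The basis depends only on $L|w$ and grows with $w$. It contains $\varepsilon$, and its other members are below $w$. It is prefix-closed: if $y$ separates $xa$ from $va$, then $ay$ separates $x$ from $v$. The union $S$ of all bases consists of the least representatives of the residuals of $L$.

**Lemma 3.2 (Completion, cf. [16, 18]).** *For $w\neq\varepsilon$, some DFA $H$ with $|S_w|$ states passes through $L|w$, and no smaller DFA does. The basis of $H$ equals $S_w$ from $w$ on. Given $w$ and any DFA through $L|w$, one can compute $H$ in polynomial time.*

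*Proof.* For $x\in\mathrm{Fr}_w$, let $v(x)$ be the least $v$ such that $L(vy)=L(xy)$ whenever $xy<w$. Then $v(x)<x$, since $x\notin S_w$. Also $v(x)\in S_w$, since a smaller word witnessing the contrary would contradict minimality.

Let $H$ have states $S_w$, initial state $\varepsilon$, and output $L(u)$ in state $u$. Its $a$-transition from $u$ leads to $ua$ if $ua\in S_w$, and to $v(ua)$ otherwise. We show $H(z)=L(z)$ for $z<w$ by induction. This is clear for $z\in S_w$. Otherwise $z=xy$ with $x\in \mathrm{Fr}_w$, and
$$H(z)=H(v(x)y)=L(v(x)y)=L(z).$$

Every language through $L|w$ has basis $S_w$ at $w$, and thus at least $|S_w|$ residuals. This also shows that the basis of $H$ cannot grow further. Computing $H$ only requires least representatives and least separating words. ∎

We call $H$ the *completion* of $L|w$. Given a DFA $G$ and a word $z$, we can complete either child of $G|z$, because changing $G$ on one word takes at most $|z|+1$ additional states.

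A *fork* is a node such that some residual of $L$ passes through each of its children. Take for each child the least word whose residual passes through it. The larger of these two words is the *owner* of the fork. For $u\in S\setminus\{\varepsilon\}$ put
$$d(u)=\max_{v<u}\ \min\{y\mid L_u(y)\ne L_v(y)\},\qquad \mathrm{fork}(u)=L_u|d(u).$$

**Lemma 3.3.** *The map $\mathrm{fork}$ is a bijection from $S\setminus\{\varepsilon\}$ to the forks, and $u$ owns $\mathrm{fork}(u)$. Moreover, $u\in S_w$ if and only if $u\,d(u)<w$.*

*Proof.* No smaller word has a residual through the child of $\mathrm{fork}(u)$ taken by $L_u$, and some smaller word has a residual through the other child. So this node is a fork with owner $u$. Conversely, let $u$ own the fork $L_u|y$. Then $L_u$ differs from each $L_v$, $v<u$, at or before $y$, and from one of them first at $y$. Hence $u\in S$ and $d(u)=y$. The last claim restates Definition 3.1. ∎

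Now consider the step from $w\ne\varepsilon$ to $w^+$. Let $x_0$ be the unique prefix of $w$ in $\mathrm{Fr}_w$, and let $x_0,x_1,\dots,x_m=w$ be the prefixes from there on. Write $w=x_iy_i$ and define
$$B_i=\{L(vy_i)\mid v<x_i,\ \ L_v|y_i=L_{x_i}|y_i\}.$$
These are the values for $L(w)$ suggested by smaller words that have behaved like $x_i$ so far. They depend only on $L|w$.

**Lemma 3.4.** *We have $\emptyset\ne B_0\subseteq\dots\subseteq B_m$ and*
$$S_{w^+}=S_w\cup\{x_i\mid L(w)\notin B_i\}.$$
*Furthermore, $|B_i|=2$ if and only if $L_{x_i}|y_i=\mathrm{fork}(u)$ for some $u\in S_w\setminus\{\varepsilon\}$ with $u<x_i$.*

*Proof.* The set $B_0$ is nonempty since $x_0\notin S_w$. If $v$ contributes a value to $B_i$ and $x_{i+1}=x_ia$, then $va$ contributes the same value to $B_{i+1}$.

Passing from $w$ to $w^+$ changes the condition in Definition 3.1 only for prefixes of $w$. For $x_i$, the new condition says precisely that $L(w)\notin B_i$.

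Finally, $|B_i|=2$ says that $L_{x_i}|y_i$ is a fork with an owner $u<x_i$. This owner lies in $S_w$, because $u\,d(u)=uy_i<w$. ∎

The *depth* $j(w)$ is the number of indices $i$ with $|B_i|=1$. There are two cases.

- If $j(w)=0$, then $w$ is *open*. Neither value of $L(w)$ changes the basis.
- If $j=j(w)\ge1$, the element of $B_0$ is the *expected value*. If $L(w)$ differs from it, then $w$ is a *surprise*, and exactly $x_0,\dots,x_{j-1}$ join the basis. Otherwise the basis is unchanged.

For a language with $n$ states, the depths of all surprises therefore sum to $n-1$.

**Lemma 3.5.** *Let $w\ne\varepsilon$, $s=|S_w|$, and $j=j(w)$.*

1. *If $s=1$, then $j=|w|$.*
2. *If $s\ge2$, then $j\le m$. The node $\varphi(w):=L_{x_j}|y_j$ equals $\mathrm{fork}(u)$ for some $u\in S_w$, and $y_j=d(u)$.*
3. *We have $|w|<2s+j$. At most $k^{j+1}s^2$ words have basis size $s$ and depth $j$.*

*Proof.* We have $s=1$ exactly if $L$ is constant below $w$. Indeed, the least $v<w$ with $L(v)\neq L(\varepsilon)$, if there is one, belongs to $S_w$. Since $B_m=\{L(v)\mid v<w\}$, items 1 and 2 follow from Lemma 3.4.

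Item 3 is clear for $s=1$. Otherwise $w=x_0\,v\,d(u)$ with $|v|=j$. Here $|x_0|\le s$ by prefix-closure, and $|d(u)|<s$ because $d(u)$ is a least separating word in the completion. The bases form a chain, so $s$ determines the basis. There are at most $ks$ choices for $x_0$, $k^j$ for $v$, and $s$ for $u$. ∎

### 3.2 Computing with Initial Segments

**Lemma 3.6 (Counting).** *Given a DFA $H$, words $z,z'$, numbers $s,j$, and a bit $b$, one can count in polynomial time the nonempty words $w\in[z,z')$ that have $H(w)=b$, basis size $s$, and depth $j$ with respect to $H$.*

*Proof.* Compute $S$ and all words $d(u)$. By Lemma 3.3, the words with basis size $s$ form a computable interval, possibly empty, on which the basis is constant. Intersect it with $[z,z')$.

Dynamic programming over the letters counts the words of a given length that lie in a given interval and reach a given state. This settles $s=1$, where the depth is the length.

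For $s\ge2$, a word of depth $j$ has a unique decomposition $x_0ve$ with $x_0$ in the frontier, $|v|=j$, and $e$ among the words $d(u)$. For $j=0$ we test all candidates using Lemma 3.4.

For $j\ge1$, enumerate $x_0$, $e$, the last letter $a$ of $v$, and the state reached by $x_{j-1}$. This fixes $H(w)$, the suffixes $y_j=e$ and $y_{j-1}=ae$, and the residuals of $x_{j-1}$ and $x_j$. The depth is $j$ exactly if $|B_{j-1}|=1$ and $|B_j|=2$. By Lemma 3.4, each of these conditions is constant or compares $x_{j-1}$ or $x_{j-1}a$ with a fixed owner. The required equalities of nodes are tested with least separating words.

Both conditions thus restrict $x_{j-1}$ to an interval of words of its fixed length. So do the range of $w$ and the prefix $x_0$. The dynamic program now applies. ∎

Binary search on these counts also finds the least and the greatest such word.

The *$s$-neighbours* of a language $G$ are the greatest member of $\mathrm{Reg}_s$ that is $\le G$ and the least member that is $\ge G$. They exist because $\mathrm{Reg}_s$ is finite and contains $\emptyset$ and $A^*$.

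**Lemma 3.7 (Rounding).** *The $s$-neighbours of a DFA $G$ are computable in time polynomial in $s$ and the size of $G$.*

*Proof.* By complementation it suffices to find the lower neighbour $K$. We may assume $G\notin\mathrm{Reg}_s$.

Call $z$ a *$b$-exit* of a DFA $H$ if $H(z)=b$ and some member of $\mathrm{Reg}_s$ passes through the child of $H|z$ that $H$ does not take. An exit is a least separating word, so its length is less than $s$ plus the number of states of $H$. By Lemma 3.2, being an exit depends on the basis size at that other child. Treat $\varepsilon$ and the surprises $u\,d(u)$ of $H$ individually. For every other word, this size is $|S_z|+j(z)$. Lemma 3.6 therefore finds least and greatest exits in any range.

Among languages below $G$, one that departs from $G$ later is greater. So $K$ departs at the greatest $1$-exit $z$ of $G$. Let $H$ be the completion of $(G|z)0$. We maintain that $H\in\mathrm{Reg}_s$ agrees with $K$ up to and including $z$, where $z$ only increases. In particular $H\le K$.

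If $H$ has no $0$-exit after $z$, then $H=K$. Otherwise let $z'$ be the least one. Some member of $\mathrm{Reg}_s$ passes through $(H|z')1$. It is below $G$ and hence at most $K$. Thus $K$ departs from $H$ at a $0$-exit in $(z,z']$, which must be $z'$. Replace $z$ by $z'$ and $H$ by the completion of $(H|z')1$, and repeat.

The old $H$ had no surprise at $z'$, so $z'$ is open or a surprise for $K$. By Lemma 3.5, this happens at most $ks^3+s$ times. ∎

### 3.3 The Entropy Inequality

Let $L$ be regular with $n\ge2$ states, and put $\mathrm{Fr}=SA\setminus S$. Give the $i$-th residual the weight $g=c_i/N$. The words in $S\cup\mathrm{Fr}=\{\varepsilon\}\cup SA$ represent this residual exactly $c_i$ times, once in $S$. Hence
$$\mathrm{Ent}(L)=\sum_{x\in\mathrm{Fr}}\log\frac1{g(L_x)}.$$

For a node $\nu$, let $g(\nu)$ be the total weight of the residuals through $\nu$. Define
$$\ell(x,y)=\log\frac{g(L_x|y)}{g(L_x|y^+)}\ge0,\qquad\text{so that}\qquad \sum_y\ell(x,y)=\log\frac1{g(L_x)}\le\log N. \tag{3}$$

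For $w\notin S_{w^+}$, write $w=xy$ with $x\in\mathrm{Fr}_{w^+}$ and put $\ell(w)=\ell(x,y)$. For other words put $\ell(w)=0$. Each word is thus charged to its frontier prefix *after* its value has been revealed. If $|S_w|\ge2$ and $w$ is open or a surprise, then $\ell(w)=\ell(x_j,y_j)$ for $j=j(w)$.

**Theorem 3.8.** $\displaystyle\sum_w\ell(w)\le\mathrm{Ent}(L)+n\log(6k\ln N)=\mathrm{Ent}(L)+O(\Delta)$.

*Proof.* Fix $x=ua$ with $u\in S$ and $a\in A$. The term $\ell(x,y)$ occurs in the sum exactly if $u\in S_{(xy)^+}$ and $x\notin S_{(xy)^+}$. By Lemma 3.3, this excludes two sets of suffixes, which are disjoint by prefix-closure.

- If $u\neq\varepsilon$, it excludes the initial segment $\{y\mid ay<d(u)\}$. Let the node $\nu_{u,a}$ be the restriction of $L_{ua}$ to this segment. The excluded terms sum to $-\log g(\nu_{u,a})$.
- If $x\in S$, it excludes all $y\ge d(x)$. These terms sum to $\log\big(g(\mathrm{fork}(x))/g(L_x)\big)$.

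Put $P_u=\prod_{a}g(\nu_{u,a})$. Summing (3) over $SA=(S\setminus\{\varepsilon\})\cup\mathrm{Fr}$ and subtracting the excluded terms gives
$$\sum_w\ell(w)=\mathrm{Ent}(L)+\sum_{u\in S\setminus\{\varepsilon\}}\log\frac{P_u}{g(\mathrm{fork}(u))}. \tag{4}$$

Draw a random language $K$ as follows. Choose $K(\varepsilon)$ by a fair coin, and choose the residuals $K_a$, $a\in A$, independently according to $g$. If $K(\varepsilon)=L(u)$ and each $K_a$ passes through $\nu_{u,a}$, then $K$ passes through $\mathrm{fork}(u)$. So it does so with probability at least $P_u/2$.

The forks of $L$ along any one path have pairwise distinct weights in $\{2/N,\dots,N/N\}$, because both children of a fork have positive weight. Since $\mathrm{fork}$ is injective,
$$\sum_{u}\frac{P_u}{g(\mathrm{fork}(u))}\le 2\,\mathbb E\sum_{\substack{\nu\text{ a fork of }L\\ K\text{ passes through }\nu}}\frac1{g(\nu)}\le2\sum_{i=2}^N\frac Ni\le2N\ln N .$$
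By concavity of the logarithm, the last sum in (4) is at most $(n-1)\log\frac{2N\ln N}{n-1}$. Finally, $N/(n-1)\le3k$. ∎

## 4 A Measure on Languages

For $i\ge1$ put
$$r_i=\lceil\log(i+1)\rceil,\qquad\gamma_i=\frac1{k^2r_i}.$$
A word $w\ne\varepsilon$ with basis size $s$ and depth $j$ is *near* if $k^j\le s$, and *far* otherwise. Open words are near. By Lemma 3.5, near words have $s\ge2$, so $\varphi(w)$ is defined for them.

For far words put $h(w)=k^{-6j(w)}$. For any $w$, let $\sigma(w)$ be the sum of $h$ over the far words below $w$. Along every language, Lemma 3.5 bounds the contribution of the far words of depth $j$ by
$$\sum_{s<k^j}k^{j+1}s^2k^{-6j}\le k^{1-2j}/3.$$
Therefore
$$\sum_{w\text{ far},\ j(w)\ge T}h(w)\le4^{-T}\quad(T\ge1),\qquad\text{and in particular}\quad\sigma(w)\le\tfrac14. \tag{5}$$

**Definition 4.1.** The measure $\mu$ is the law of the following process, which chooses the values of all words in increasing order. The value of $\varepsilon$ is a fair coin.

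Number the basis words in order of arrival, with shorter words first in case of a tie. When the $i$-th word $u$ arrives, $i\ge2$, draw a distribution $\theta_\nu$ on $\{0,1\}$ for $\nu=\mathrm{fork}(u)$. To do so, choose a uniform bit and give it probability $U^{r_i}$, where $U$ is uniform on $[0,1]$. All these draws are independent.

For $w\ne\varepsilon$ with basis size $s$ and depth $j$:

- **(P1)** If $w$ is open, its value is drawn from $\theta_{\varphi(w)}$.
- **(P2)** If $w$ is near, $j\ge1$, and $b$ is expected, then $w$ is a surprise with probability $\gamma_s^{\,j}\,\theta_{\varphi(w)}(1-b)$.
- **(P3)** If $w$ is far, it is a surprise with probability $h(w)/(1-\sigma(w))$.

Write $\mu(\nu)$ for the probability of passing through the node $\nu$. The node determines which rules are used along it and which forks have arrived in which order. So $\mu(\nu)$ is the expectation, over independent $\theta$'s, of the product of the step probabilities.

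A surprise of depth $j$ has probability at most $2^{-j}$. Hence
$$\mu(L|w)\le2^{-|S_w|}\qquad(w\ne\varepsilon). \tag{6}$$
In (P3), the expected value has probability $(1-\sigma(w^+))/(1-\sigma(w))$. These factors telescope, so by (5) any product of them along a language is at least $3/4$.

### 4.1 The Mass of a Regular Language

*Proof of Theorem 2.5(1).* Splitting the sum at $\sqrt n$ shows $\sum_{i\le n}1/r_i=O(n/\log n)$, and thus
$$\log N\sum_{i\le n}\frac1{r_i}=O(n\log k). \tag{7}$$

Put $\eta=1/(k\log n)\le1/2$. For each fork $\nu$ of $L$, choose a child $\nu b$ with $\kappa:=g(\nu b)/g(\nu)\le1/2$, and note that $\kappa\ge1/N$. Call $\theta_\nu$ *good* if
$$(1-\eta)\kappa\le\theta_\nu(b)\le\kappa .$$
For the fork of the $i$-th basis word, this has probability at least
$$\tfrac12\,\kappa^{1/r_i}\big(1-(1-\eta)^{1/r_i}\big)\ge\frac{\eta}{2r_i}N^{-1/r_i}.$$
By independence and (7), all $n-1$ distributions are good with probability $2^{-O(\Delta)}$.

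Fix good distributions. If $\nu=L_x|y$ is a fork, then
$$-\log\theta_\nu(L(xy))\le(1+2\eta)\,\ell(x,y). \tag{8}$$
Indeed, for the chosen child we have $\ell(x,y)\ge1$ and $-\log(1-\eta)\le2\eta$. For the other child, the left side is at most $\ell(x,y)$.

Call the negative logarithm of a step probability its *cost*. The word $\varepsilon$ costs $1$. The other words fall into four groups.

*Open words and near surprises.* By (8), the factors $\theta_{\varphi(w)}(L(w))$ cost at most $(1+2\eta)\sum_w\ell(w)$ together. This is $\mathrm{Ent}(L)+O(\Delta)$ by Theorem 3.8, since $\eta\,\mathrm{Ent}(L)\le n$ by (1). The factors $\gamma_s^{\,j}$ cost at most $(n-1)\log(1/\gamma_n)=O(\Delta)$, because the depths of the surprises sum to $n-1$.

*Near words that take their expected value $b$.* For $\lambda,t\in[0,1]$ with $\lambda>0$ we have $1-\lambda t\ge(1-t)^\lambda$. So the step probability is at least $\theta_{\varphi(w)}(b)^{\gamma_s^j}$, and by (8) the cost is at most $2\gamma_s^{\,j}\ell(x_j,y_j)$.

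Let $x_0=ua$, where $u$ is the $i$-th basis word. Then $i\le s$, so $\gamma_s\le\gamma_i$. Given $i$ and $j$, there are at most $k^{j+1}$ possibilities for $x_j$. For each of them, (3) bounds the sum over all $y_j$. As $k\gamma_i\le1/2$, the total cost is at most
$$2\log N\sum_{i\le n}\sum_{j\ge1}k^{j+1}\gamma_i^{\,j}\le4\log N\sum_{i\le n}\frac1{r_i}=O(n\log k).$$

*Far surprises.* Each has probability at least $k^{-6j}$, so they cost at most $6(n-1)\log k$ together.

*Far words that take their expected value.* These cost at most $\log(4/3)$ together.

Thus $\mu(L|w)\ge2^{-\mathrm{Ent}(L)-O(\Delta)}$ uniformly in $w$. The mass $\mu(L)$ is the limit of these numbers. ∎

### 4.2 Computing Quantiles

Each node $\nu$ has an interval $I(\nu)$ of length $\mu(\nu)$. The root has $[0,1]$, and $I(\nu)$ is split into $I(\nu0)$ on the left and $I(\nu1)$ on the right. If $K$ passes through $\nu$, then $I(K)\subseteq I(\nu)$. We descend towards $p$, jumping over the exponentially long stretches of far words.

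*Proof of Theorem 2.5(2).* Let $Z$ be the least word of length $3T$. We maintain a word $w\ne\varepsilon$ and a DFA $H$ with $s=|S_w|$ states such that $p\in I(H|w)$. In particular, $H$ has no surprise from $w$ on. Initially $w=\varepsilon^+$, with $H=\emptyset$ if $p\le1/2$ and $H=A^*$ otherwise. Apply the first matching rule until the algorithm stops.

- **(Q1)** If $s\ge T$ or $w\ge Z$, output $H$.
- **(Q2)** If $w$ is near, move to a child of $H|w$ whose interval contains $p$, and replace $H$ by its completion.
- **(Q3)** Let $z$ be the least near word of $H$ in $(w,Z)$, or $Z$ if there is none. Find the greatest $z'\in[w,z]$ with $p\in I(H|z')$. If $z'=z$, set $w:=z$. Otherwise move to the child of $H|z'$ that $H$ does not take, and replace $H$ by its completion.

*Correctness.* It suffices to show $\mu(H|w)-\mu(H)\le2^{-T}$ in (Q1). If $s\ge T$, this follows from (6). Otherwise $w\ge Z$. By Lemma 3.5, every word from $w$ on has depth greater than $3T-2s>T$ with respect to $H$, and is therefore far. By (5), the probability of leaving $H$ at one of these words is at most $\frac43\,4^{-T}\le2^{-T}$.

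*Number of iterations.* All nodes visited lie on one path. By Lemma 3.5, this path has at most
$$\sum_{s<T}\ \sum_{j:\,k^j\le s}k^{j+1}s^2\le2kT^4$$
near words with basis size below $T$. It has fewer than $T$ surprises at such basis sizes. Each application of (Q3) produces a surprise, reaches a near word, or reaches $Z$. All words handled have length at most $3T$, and all automata have $O(T)$ states.

*Cost of (Q3).* Lemma 3.6 finds $z$. By telescoping, the probability of first leaving $H$ at a word $v\in[w,z)$ is
$$\mu(H|w)\cdot\frac{h(v)}{1-\sigma(w)}.$$
So $I(H|z')$ arises from $I(H|w)$ by removing these masses for all $v\in[w,z')$. They are removed on the left if $H(v)=1$ and on the right if $H(v)=0$. Grouping the words by depth, Lemma 3.6 computes both sums exactly, and also the new value of $\sigma$. The intervals are nested, so binary search finds $z'$ in $O(T\log k)$ steps.

*Cost of (Q2).* We record the near words passed so far and the factors contributed by (Q3). Each near word contributes an affine function of a single $\theta_\nu(1)$. The expectation of their product therefore factors over the forks. Each factor is the average of two integrals over $[0,1]$ of an explicit rational polynomial in $U$ of polynomial degree, and can be computed exactly.

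Every mass used is a product of polynomially many rationals of polynomial bit length, and every endpoint is a sum of polynomially many such masses. Hence all arithmetic takes polynomial time. ∎

**Corollary 4.2.** *Given a DFA $K$ and $T\ge1$, one can approximate $\rho(K)$ and $\rho^+(K)$ within $2^{-T}$ by dyadic numbers of $O(T)$ bits, in time polynomial in $T$ and the size of $K$.*

*Proof.* Let $G$ be a $\delta$-quantile for $p$, where $\delta=2^{-T-1}$. If $G\ge K$, then $\rho(K)\le p+\delta$. Otherwise $\rho(K)\ge p-\delta$. DFAs can be compared in polynomial time, so $T+1$ bisection steps suffice. For $\rho^+$, use the test $G>K$. ∎

## 5 Case Study: Guessing without Noise

### 5.1 The Learner

By (2), bisecting $[0,1]$ with quantiles finds $L$ in about $\log(1/\mu(L))$ rounds. These quantiles may have more states than $L$. We therefore round them to $\mathrm{Reg}_s$, and raise $s$ only when the secret is known to lie outside $\mathrm{Reg}_s$.

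**Theorem 5.1.** *There is a learner, given only the alphabet, that finds every regular language $L$ with $n\ge2$ states against every teacher within*
$$\mathrm{Ent}(L)+O(\Delta)\ \le\ (k-1)\,n\log n+O(n\log(k\log n))$$
*rounds. It takes time polynomial in $k$ and $n$, and each guess has at most $n$ states.*

*The algorithm.* An *$s$-cell* is a singleton from $\mathrm{Reg}_s$, or the set of all languages strictly between two consecutive members of $\mathrm{Reg}_s$. Let $J_s(K)$ be the interval of the $s$-cell containing $K$. Explicitly, it is $I(K)$ if $K\in\mathrm{Reg}_s$, and otherwise $[\rho^+(K_{\rm lo}),\rho(K_{\rm hi})]$ for the $s$-neighbours $K_{\rm lo}<K_{\rm hi}$ of $K$.

These intervals are ordered like their cells, and those of different cells share at most an endpoint. Moreover $I(K)\subseteq J_{s+1}(K)\subseteq J_s(K)$. As in [8, 14], we search for the midpoint of such an interval.

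The learner stores the number $t$ of guesses made, a size $s$, and a window $[\alpha,\beta]$. Initially $t=0$, $s=1$, and the window is $[0,1]$. In each step it puts
$$\lambda=\beta-\alpha,\qquad p=\frac{\alpha+\beta}2,\qquad\delta=\lambda\,2^{-t-2}.$$
It computes a $\delta$-quantile $G$ for $p$, the $s$-neighbours $G_{\rm lo}\le G_{\rm hi}$ of $G$, and approximations $\alpha',\beta'$ within $\delta$ of the endpoints of $J_s(G)$. Then it applies the first matching rule.

- **(R1)** If $G\notin\mathrm{Reg}_s$, $\alpha'+\delta<\alpha$, and $\beta<\beta'-\delta$, increase $s$ by one and replace the window by $[\alpha'-\delta,\beta'+\delta]\cap[0,1]$. No guess is made.
- **(R2)** Guess $G_{\rm lo}$ if $p\le(\alpha'+\beta')/2$, and $G_{\rm hi}$ otherwise. On 'too high' set $\beta:=p+\delta$, and on 'too low' set $\alpha:=p-\delta$. Increase $t$ by one.

Rule (R1) applies only if the window lies strictly inside $J_s(G)$, so it does not apply initially. After (R1), the window contains this interval of positive length, which cannot lie strictly inside the interval of an $(s+1)$-cell. Hence every application of (R1) directly follows a guess.

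*Proof of Theorem 5.1.* Consider a run whose answers are consistent with $L$.

*Invariant: $s\le n$, and the window contains the midpoint of $J_s(L)$.* This holds initially. If (R1) applies, the midpoint lies strictly inside $J_s(G)$, so $L$ and $G$ share their cell. Thus $L\notin\mathrm{Reg}_s$, and the new window contains $J_s(L)\supseteq J_{s+1}(L)$.

For (R2), suppose that the answer is 'too high'; the other answer is symmetric. If $L$ and $G$ share their cell, then the guess was $G_{\rm hi}$, and the midpoint is at most $(\alpha'+\beta')/2+\delta\le p+\delta$. Otherwise $L<G_{\rm hi}$ puts $L$ in a lower cell than $G$, and $\max J_s(L)\le\rho(G)\le p+\delta$. This proves the invariant, and with it the bound on the size of guesses.

*Every wrong guess is made with $\lambda>|J_s(L)|/4$.* Suppose $\lambda\le|J_s(L)|/4$. By the invariant, the window lies in $J_s(L)$ at distance at least $\lambda$ from both endpoints. Since $I(G)$ meets the window, $G$ lies in the cell of $L$. If $L\in\mathrm{Reg}_s$, then $G=L$ and the learner guesses $L$. Otherwise (R1) applies, because $2\delta<\lambda$.

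*Counting rounds.* Rule (R2) multiplies $\lambda$ by $\frac12(1+2^{-t-1})$. Rule (R1) follows a wrong guess, so it is applied with $\lambda>|J_s(L)|/8$. It yields a window of length at most $|J_s(L)|+4\delta\le9\lambda$, and it is applied at most $n-1$ times. Since $\prod_{t\ge0}(1+2^{-t-1})\le e$, a wrong guess with counter $t$ requires
$$\frac{\mu(L)}4<\lambda\le e\cdot9^{n-1}\cdot2^{-t}.$$
This gives $t<\log(1/\mu(L))+4n$. So $L$ is found within $\log(1/\mu(L))+4n+2$ rounds. Theorem 2.5(1) and (1) yield the stated bounds.

*Running time.* We always have $\lambda\ge2^{-t}$, so $\log(1/\delta)\le2t+2$. The endpoints of the window are dyadic numbers with $O((t+1)^2)$ bits. Each step thus takes polynomial time by Theorem 2.5(2), Lemma 3.7, and Corollary 4.2. ∎

### 5.2 The Adversarial Teacher

**Theorem 5.2 (Lower bound).** *Let $n\ge2$, and let $c_1,\dots,c_n$ be positive integers with sum $N$ and entropy $\mathrm{Ent}$. There is a set of $M$ languages with this in-degree sequence, where*
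$$\log M\ge\mathrm{Ent}-n\log(e(k+1)),$$
*and a teacher such that, for every learner, one of them is still possible after $\lfloor\log M\rfloor$ rounds. For $n$-state languages with unrestricted in-degrees, the same holds with $M=n^{(k-1)n+1}$.*

*Proof.* We use a standard counting construction (cf. [6]). Take states $1,\dots,n$, where $1$ is initial and only $n$ accepts. Let a fixed letter $a$ lead from $i$ to $i+1$ for $i<n$. The other $D=N-n$ transitions are arbitrary.

Every such DFA is minimal, because the shortest power of $a$ accepted from state $i$ is $a^{n-i}$. An isomorphism between two of them fixes every state. So we obtain $n^D$ distinct languages, of which $M=D!/\prod_i(c_i-1)!$ have the prescribed in-degrees. Using $D!\ge(D/e)^D$ and $(c-1)!\le c^ce^{1-c}$, we get
$$M\ge\frac{D^D}{\prod_ic_i^{c_i}}=2^{\mathrm{Ent}}\cdot\frac{(D/N)^D}{\prod_ic_i}\ge\frac{2^{\mathrm{Ent}}}{e^n(k+1)^n}.$$

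Like the adversarial teacher for numbers in [20], our teacher stores the remaining candidates and chooses the answer that keeps more of them. Of $M'$ candidates, at least $\lfloor M'/2\rfloor$ survive a round. ∎

Thus the single learner of Theorem 5.1 is within $O(\Delta)$ rounds of the best learner that has unlimited time and is told the in-degree sequence in advance.

## 6 Case Study: Probabilistic Teachers

Wißmann [20] suggests studying teachers whose answers are random. Fix a rational $q\in(0,1/2)$. The *$q$-noisy teacher* for $L$ says 'correct' exactly when $L$ is guessed. For each wrong guess, it swaps 'too high' and 'too low' independently with probability $q$. Put
$$C_q=1+q\log q+(1-q)\log(1-q)>0.$$

**Theorem 6.1.** *Let $n\ge2$. In the following, constants may depend on $q$.*

1. *There is a learner, given only $A$ and $q$, whose expected number of guesses against the $q$-noisy teacher for any $n$-state language $L$ is at most $(\mathrm{Ent}(L)+O(\Delta))/C_q$. Its $t$-th guess is computed in time polynomial in $k$ and $t$, and may have more than $n$ states.*
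2. *For every learner and every in-degree sequence of length $n$, some $L$ with this sequence requires at least $(\mathrm{Ent}(L)-O(n\log k))/C_q$ guesses in expectation.*

*In the worst case over all $n$-state languages, the optimal expected number of guesses is $(1+o(1))(k-1)\,n\log n/C_q$ as $n\to\infty$.*

*Proof.* Number the rounds from $0$, and draw the swaps for all rounds in advance. Let $X_t=\log(2q)$ if round $t$ has a swap, and $X_t=\log(2-2q)$ otherwise. Then $\mathbb EX_t=C_q$. Let $\tau$ be the number of wrong guesses. For a fixed secret, the event $\tau>t$ depends only on $X_0,\dots,X_{t-1}$.

(1) We run Horstein's scheme [9] on $[0,1]$. The learner keeps a positive step function $f_t\le2^t$, starting with $f_0=1$. In round $t$, it puts $\delta=8^{-t-1}$ and picks a multiple $p\in[0,1]$ of $\delta$ within $\delta$ of the median of $f_t$. It guesses a $\delta$-quantile for $p$.

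The answer 'too high' *favours* the points up to $p+\delta$, and 'too low' favours the points from $p-\delta$ on. The function $f_{t+1}$ is $(2-2q)f_t$ on the favoured points and $2qf_t$ elsewhere. It has at most $t+2$ pieces, described by rationals of $O(t+1)$ bits. This gives the time bound.

The integral of $f_t$ over the favoured points is at most $\frac12\int f_t+2\delta\,2^t$. Hence
$$\int f_{t+1}\le\int f_t+4\delta\,2^t=\int f_t+\tfrac12\,4^{-t},$$
and so $\int f_t<2$ for all $t$. By (2), an unswapped answer favours all of $I(L)$. For $t\le\tau$, we therefore have $f_t\ge2^{X_0+\dots+X_{t-1}}$ on $I(L)$, which implies
$$X_0+\dots+X_{t-1}\le1+\log(1/\mu(L)).$$
Take $t=\min(\tau,T)$, apply Wald's identity, and let $T\to\infty$. This gives $C_q\,\mathbb E\tau\le1+\log(1/\mu(L))$, and Theorem 2.5(1) applies.

(2) Choose $L$ uniformly from the $M$ languages of Theorem 5.2. We may assume $\mathbb E\tau<\infty$. Let $Y$ be the sequence of answers before 'correct', and let $P_L$ be its law given $L$. Define a probability distribution on all finite answer sequences by
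$$Q(y)=\frac{2^{-|y|}}{(|y|+1)(|y|+2)}.$$
The sequence $Y$ determines the final guess, so the supports of the $P_L$ are disjoint. Hence $\mathbb E[Q(Y)/P_L(Y)]\le1/M$. Moreover $\log(2^\tau P_L(Y))=X_0+\dots+X_{\tau-1}$. Jensen's inequality and Wald's identity give
$$\log M\le\mathbb E\log\frac{P_L(Y)}{Q(Y)}\le C_q\,\mathbb E\tau+2\log(\mathbb E\tau+2).$$
Either $C_q\,\mathbb E\tau\ge\log M$, or the last term is $O(\log(kn))$ because $\log M\le kn\log n$. In both cases $C_q\,\mathbb E\tau\ge\log M-O(\log(kn))$. The two values of $M$ in Theorem 5.2 give item 2 and, together with item 1, the final statement. ∎

## 7 Related Work

Equivalence queries with arbitrary counterexamples do not by themselves suffice to learn DFAs in polynomial time [3]. Ibarra and Jiang [10] showed that least counterexamples do, using $kn^3$ of them. Birkendorf, Böker, and Simon [5] reduced this to fewer than $kn^2$. They obtained $(1+o(1))kn\log n$ for leveled automata, and for general DFAs when running time is disregarded.

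A least counterexample determines our teacher's answer, so the learner of Theorem 5.1 also works in their model. Conversely, one can locate a least counterexample with $O(n\log k)$ guesses, by binary search over hypotheses that are made constant from some word on. This gives the baseline $O(kn^3\log k)$ from the introduction. Polynomial learnability in our game is thus implicit in that work. What we add is that single bits suffice at the information-theoretic rate, for each in-degree sequence and under noise. Our teacher's bit refers to the least difference, which an arbitrary minimally adequate teacher does not supply. So our bounds do not transfer to Angluin's game, for whose lower bounds see [13].

Reconstruction from a complete initial sample goes back to Trakhtenbrot and Barzdin [18], and to Porat and Feldman [16] for ordered examples. Lemma 3.2 is a version of it, and the terms basis and frontier are borrowed from $L^\#$ [19]. Kosoy [11] gives efficient predictors for automatic sequences. Such a predictor sees every symbol, whereas our learner is shown none and has to skip exponentially many positions.

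Several tools come from searching and coding. Bentley and Yao [4] solved unbounded number guessing nearly optimally, and Papadimitriou [15] gave an efficient search for rationals. Turning a distribution into a search tree by bisection is due to Gilbert and Moore [8] and Mehlhorn [14]. Random biases at the nodes of a tree appear in Pólya tree priors [7], and mixing over an unknown bias is standard in universal coding [12]. The noisy search follows Horstein [9]. To run in polynomial time on automata, these search methods need a distribution with large atoms and tractable quantiles, which Theorem 2.5 supplies.

## 8 Conclusions and Future Work

Under the lexicographic order, regular languages can be guessed in polynomial time at essentially the rate of binary search. The learner needs no membership queries, no counterexamples, and no bound on the size of the secret. Our bounds depend on the hidden language and, in the noiseless game, hold against teachers who never commit to one, as in [20]. The proofs have not been formalized in Agda.

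Three questions remain. First, our upper and lower bounds differ by $O(n\log(k\log n))$, and we do not know how much of this gap is the price of efficiency. Second, we have not combined noise tolerance with guesses of at most $n$ states for unknown $n$. Third, our analysis uses that the order of $xy$ and $xy'$ is independent of $x$. It is unclear what should replace this property for tree automata.
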